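# Which t-norm Forms Can Be Maximized in NP? A Dichotomy for Continuous Piecewise Rational t-norms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A t-norm form arises from a quadratic function when the products $x_ix_j$, $i\ne j$, are replaced by $T(x_i,x_j)$. We study the problem of deciding whether such a form, with coefficients of arbitrary signs, strictly exceeds a threshold on a box. For every continuous t-norm that is piecewise rational over $\mathbb Q$ we determine its exact complexity. The problem is NP-complete if $T$ is a finite ordinal sum of products and of t-norms with piecewise linear generators. Otherwise it is complete for the existential theory of the reals, $\exists\mathbb R$. For the Hamacher product it is $\exists\mathbb R$-complete even with a positive definite coefficient matrix. The same dichotomy holds for all continuous semialgebraic t-norms if ordinary products may also occur and the data come from a number field depending on $T$.**

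## I. Introduction

Hladík, Černý and Kreinovich [1] use t-norm forms to model pairwise interactions of imprecise inputs. They show that maximizing these forms over a box is NP-hard for every Lipschitz continuous t-norm. In this respect the choice of the t-norm does not matter.

Quadratic forms also obey an upper bound: quadratic programming is in NP [2]. Thus, whenever a proposed enclosure of the range is wrong, there is a short proof that it is wrong. Our question is: *which t-norms retain this property?*

Here the choice does matter. Recall that $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP and is believed to be larger. Of the four continuous t-norms listed in [1], three give NP-complete problems, while the Hamacher product gives an $\exists\mathbb R$-complete one. We find the dividing line among all continuous piecewise rational t-norms.

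Recent work on box-constrained optimization refines the boundary of NP-hardness in terms of the interaction graph [3]. The result closest to ours is due to Miltzow and Schmiermann [4]. They show that addition constraints together with one well-behaved curved equation yield $\exists\mathbb R$-completeness, and we borrow their idea of using Taylor expansions at a small scale. Their theorem does not apply here, since our only constraint is the box. Even addition must be produced by the objective function.

Expressing new functions by minimizing over auxiliary variables is standard in valued constraint satisfaction [5]. Our main step is a convexity argument that turns approximate gadgets of this kind into gadgets with an *exactly* prescribed Taylor polynomial. Associativity, which is not needed in [1], then provides the points at which the argument applies.

## II. t-norm forms on interval domain

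Fix a continuous t-norm $T$ and consider
$$f(x)=\sum_{i=1}^n(b_ix_i+a_{ii}x_i^2)+\sum_{i\ne j}a_{ij}T(x_i,x_j)$$
on a box $\boldsymbol x\subseteq[0,1]^n$. The coefficients have arbitrary signs, and intervals may be single points. Write $\overline f=\max_{x\in\boldsymbol x}f(x)$.

The problem $\mathrm{MAX}(T)$ asks, given $f$, $\boldsymbol x$ and $\theta$, whether $\overline f>\theta$. We treat only this strict inequality, which says that $\theta$ fails to be an upper bound. In $\mathrm{MAX}(T,\Pi)$, the form may also contain multiples of the products $x_ix_j$. Such mixing of t-norms is allowed in [1].

The data are rational unless we say *over $K$*. In that case they lie in a fixed real number field $K$ and are written in a fixed basis of $K$.

**Assumption.** Throughout, $T$ is continuous and *semialgebraic*: its graph is a Boolean combination of polynomial inequalities with rational coefficients. We call $T$ *piecewise rational* if, moreover, $[0,1]^2$ is a finite union of semialgebraic sets on each of which $T$ is a quotient of polynomials with rational coefficients.

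Both problems belong to $\exists\mathbb R$ over every $K$, since the graph of $T$ and a generator of $K$ are defined by fixed formulas.

We use the representation theorem for continuous t-norms [6]. The set $\{x\mid T(x,x)<x\}$ is a union of disjoint open intervals $(\alpha,\beta)$, finitely many in our case. Outside the squares $[\alpha,\beta]^2$ we have $T=\min$. On each square, $T$ is a *summand*
$$T(x,y)=\psi(g(x)+g(y)).\tag{1}$$
The *generator* $g\colon[\alpha,\beta]\to[0,\infty]$ is continuous and strictly decreasing, with $g(\beta)=0$. The function $\psi$ is its inverse, extended by the value $\alpha$ beyond $g(\alpha)$.

A summand is *tame* if $\psi$ is piecewise linear with finitely many pieces, or if the summand is the rescaled product $\alpha+(x-\alpha)(y-\alpha)/(\beta-\alpha)$. The t-norm is *tame* if all its summands are.

**Proposition 1.** *Let $T$ be a continuous piecewise rational t-norm. If $T$ is tame, then $\mathrm{MAX}(T)$ is NP-complete. Otherwise it is $\exists\mathbb R$-complete.*

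The semialgebraic version needs some information about $\psi$.

**Lemma 1.** *After removing finitely many points, $(0,g(\alpha))$ splits into intervals on which $\psi$ is analytic and $\psi'\ne0$.*

*Proof:* Being semialgebraic, $T$ is analytic outside an algebraic curve, and this curve contains finitely many vertical lines. Take $x_0\in(\alpha,\beta)$ off these lines. The function $T(x_0,\cdot)$ is strictly increasing just below $\beta$. So there is $y_0$ such that, near $(x_0,y_0)$, $T$ is analytic, $T_y\neq0$, and
$$g(T(x,y))=g(x)+g(y).\tag{2}$$
Let $Y(x,\cdot)$ be the local inverse of $T(x,\cdot)$. Integrating (2) over a small interval $[y_1,y_2]$ gives
$$(y_2-y_1)g(x)+\text{const}=\int_{T(x,y_1)}^{T(x,y_2)}g(z)Y_z(x,z)\,dz.$$
Hence $g$ is $C^1$ outside a finite set. By strict monotonicity, $g'\ne0$ on a dense open set.

Move $y_0$ slightly so that $y_0$ and $T(x_0,y_0)$ lie in this open set. Differentiating (2) yields
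$$g'(x)=g'(y_0)\,T_x(x,y_0)/T_y(x,y_0)$$
near $x_0$. Thus, on each of finitely many intervals, $g'$ is a nonzero analytic algebraic function. It therefore has finitely many zeros, and the claim follows by inversion. ∎

We call these intervals *pieces*. The *first* piece is the one adjacent to $0$. The *order* of a piece is the dimension of the span of $\psi',\psi'',\dots$ on it. A summand is *exceptional* if its first piece has order exactly two and $\psi$ is not a polynomial there. An example is $\psi(r)=(e^{-r}+e^{-2r})/2$.

**Proposition 2.** *Let $T$ be a continuous semialgebraic t-norm.*

1. *If $T$ is tame, then $\mathrm{MAX}(T)$ and $\mathrm{MAX}(T,\Pi)$ are NP-complete over every real number field.*
2. *If $T$ is not tame, then $\mathrm{MAX}(T,\Pi)$ is $\exists\mathbb R$-complete over some real number field.*
3. *If some summand of $T$ is neither tame nor exceptional, then already $\mathrm{MAX}(T)$ is $\exists\mathbb R$-complete over some real number field.*

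Sections III–V prove both propositions.

## III. Tame t-norms

If $T$ is tame, the square is covered by finitely many closed convex polygons on each of which $T$ is a polynomial of degree at most two. By Tarski's transfer principle, the polygons and polynomials can be chosen with real algebraic coefficients. Enlarge $K$ to contain them.

*Membership in NP:* We follow the argument for quadratic programming [2]. Take a maximizer and choose, for every pair $(i,j)$, a polygon containing $(x_i,x_j)$. These polygons and the box define a polytope on which $f$ is quadratic.

Among the maximizers in this polytope, take one lying in a face of least dimension. The Hessian of $f$ along this face is nonsingular. Otherwise $f$ would be constant on a line leading to a smaller face. So the maximizer is the unique solution of a linear system over $K$ of polynomial size. It can be guessed, and $f>\theta$ can be checked, in polynomial time.

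*NP-hardness:* This is [1, Proposition 3]. We justify it by rounding, because a quadratic penalty need not make a function with kinks convex. For a graph with edge set $E$, take
$$f(x)=\sum_{ij\in E}\bigl(x_i+x_j-2T(x_i,x_j)\bigr)+M\sum_i(x_i^2-x_i)$$
on $[0,1]^n$. Rounding $x_i$ to the nearer endpoint, at distance $d$, increases the last term by at least $Md/2$. As $T$ is Lipschitz continuous, this outweighs any loss in the first sum for a suitable $M=\mathcal O(n)$. Then $\overline f$ is the size of a maximum cut.

## IV. A hardness criterion based on Taylor polynomials

### Quartic forms

We start from a known result [7]: it is $\exists\mathbb R$-hard to decide whether integer polynomials of degree at most two have a common zero in the unit ball. We also use a consequence of [8]. A nonzero minimum of an integer polynomial of degree at most four over the ball of radius $2$ has absolute value at least $2^{-2^m}$, where $m$ is a fixed polynomial in the input length. The next lemma follows by the usual device of repeated squaring.

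**Lemma 2.** *It is $\exists\mathbb R$-hard to decide whether a homogeneous quartic with integer coefficients takes a negative value.*

*Proof:* Using a slack variable, assume that one of the given quadratic polynomials is $\|x\|_2^2-1$. Let $S(x)$ be the sum of their squares. Either $S$ has a zero, or $S\ge2^{-2^m}$ everywhere. Put $\varepsilon_i=4^{-2^i}$ and
$$H(z,s)=(z_0-\tfrac14)^2+\sum_{i<m}(z_{i+1}-z_i^2)^2+(\|z\|_2^2+s^2-1)^2,$$
and let $h=\sqrt H$.

If $h\le1/16$, then $|z_i-\varepsilon_i|\le4h$ for all $i$, since inductively
$$|z_{i+1}-\varepsilon_{i+1}|\le h+4h(\tfrac12+\tfrac14)=4h.$$
If $h>1/16$, then $|z_m|\le1+h<17h$. In both cases $z_m^2\le2\varepsilon_m^2+578H$.

Consequently, $P=S+578H-z_m^2$ is nonnegative if $S$ has no zero. If $S$ has a zero, then $P$ takes the value $-\varepsilon_m^2$. It remains to homogenize $16P$. ∎

### Blocks and jets

Fix a real number field $K$. A function $\varphi$, defined near a point, is *expressible* if near that point
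$$\varphi(x)=\text{const}+\min_{y\in\boldsymbol y}f(x,y),$$
where $f$ is a form allowed in the problem under consideration and all data lie in $K$. Nonnegative $K$-linear combinations of expressible functions are expressible, by using disjoint auxiliary variables.

Fix finitely many points of $K\cap(0,1)$, called *sites*. In this section each variable is attached to a site and measures the displacement from it. A *block* is an analytic function $\varphi$ of such variables for which both $\varphi$ and $-\varphi$ are expressible, and whose Taylor coefficients up to order six lie in $K$. Fix a finite set of blocks that includes $1,x,x^2$ at every site.

A *local form* is a real linear combination of blocks whose value and gradient vanish at the origin. Each block is applied to distinct variables at the appropriate sites. A *jet* is a polynomial with terms of degrees $2,\dots,6$ only. The jet of a function vanishing to second order is its Taylor polynomial of degree six.

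Suppose that $F(x,y)$ is analytic, vanishes to second order, and has positive definite Hessian $F_{yy}(0)$. For small $x$, its minimum over a small box around $y=0$ is attained at the analytic solution $y(x)$ of $F_y=0$. We say that $F(x,y(x))$ arises by *elimination* of $y$. Solving $F_y=0$ order by order shows that the resulting jet is a rational function, with rational coefficients, of the jet of $F$. This function is continuous wherever $F_{yy}(0)$ is positive definite.

Let $\mathcal E$ be the family of jets obtained from local forms by eliminating some, possibly none, of the variables. For each tuple of variables, $\mathcal E$ is a convex cone. It is closed under elimination, by the Schur complement criterion.

Call a family of jets *stable* if it is a closed convex cone for each tuple of variables, and is preserved by elimination, by adding unused variables, and by injective renaming of variables within their sites. We use two stable families:

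- the closure $\overline{\mathcal E}$;
- the family $\mathcal E_0$ of all limits $\lim_{\delta\to0+}P_\delta(\delta x)$ with $P_\delta\in\mathcal E$.

The family $\mathcal E_0$ is closed because it consists of the jets whose distance from $\{P(\delta x)\mid P\in\mathcal E\}$ tends to zero. Both families are preserved by elimination because elimination is continuous and commutes with scaling.

**Lemma 3.** *Let $\mathcal C$ be stable and put $\mathcal L=\mathcal C\cap(-\mathcal C)$. Suppose that*

1. *$\mathcal L$ contains $x^2$ at every site;*
2. *there are at least two sites, and the pairs of sites at which $xy\in\mathcal L$ form a connected graph on all sites;*
3. *$\mathcal L$ contains a jet with nonzero cubic part and a jet with nonzero quartic part.*

*Then $\mathcal C$ contains all jets.*

*Proof:* Note that $\mathcal L$ is a linear space for each tuple of variables. If $xy,x'y\in\mathcal L$, then
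$$x^2+x'^2+\min_y\bigl(y^2+2y(x\pm x')\bigr)=\mp2xx'\tag{3}$$
shows that $xx'\in\mathcal L$. Here $x$ and $x'$ may share a site. By connectivity, $\mathcal L$ contains all quadratic forms.

Next we prove a substitution rule. Let $P(x,y)\in\mathcal C$. Let $h$ be a polynomial map of degree at most two such that $h(0)=0$ and $\|y-h(x)\|_2^2\in\mathcal C$. We claim that the jet of $P(x,h(x))$ lies in $\mathcal C$.

For large $M$, eliminate $y$ from $P+M^2\|y-h(x)\|_2^2$. This is the same as eliminating $z$ from
$$\|z\|_2^2+P\bigl(x,h(x)+z/M\bigr).$$
Letting $M\to\infty$ proves the claim, by continuity of elimination.

In particular, $\mathcal L$ is closed under linear substitutions. Combining $P(\lambda x)$ for several $\lambda$, we see that it contains the homogeneous parts of its members. By condition 3, it then contains the third and fourth powers of every linear form. These span all cubic and quartic forms.

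The substitution rule now applies to quadratic maps $h$. Every monomial of degree five or six is a cubic monomial in the quantities $x_i$ and $x_ix_j$, so it lies in $\mathcal L$ as well. ∎

Lemma 3 uses limits freely. The next proof removes them.

**Lemma 4.** *If $\overline{\mathcal E}$ or $\mathcal E_0$ contains all jets, then the maximization problem is $\exists\mathbb R$-hard over $K$.*

*Proof:* Consider $k\le4$ variables at one site. A finite set of vectors *positively spans* a space if its nonnegative combinations fill the space. This is an open condition, and it holds for a basis together with its negative.

Approximate such a set of jets by members of $\mathcal E$, or by jets $P(\delta x)$ with $P\in\mathcal E$ and one small $\delta$. Scaling is a linear bijection on jets. In both cases, therefore, finitely many members of $\mathcal E$ positively span all jets in these variables.

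These members come from finitely many local forms. The vanishing of value and gradient is a linear condition over $K$ on the coefficients of a local form. So we may perturb the coefficients into $K$ while keeping the Hessians positive definite and the jets positively spanning. The resulting functions are expressible, and their jets have coefficients in $K$.

By Carathéodory's theorem, every rational jet is a nonnegative combination of linearly independent ones among these jets. The weights solve a linear system over $K$, so they lie in $K$. Hence *every rational jet in at most four variables is exactly the jet of an expressible function*.

Fix such functions for $x^6$ and for each monomial of degree four with either sign. They do not depend on the input. There are rational constants $C,\rho_0>0$ such that each differs from its jet by at most $C\|x\|_\infty^7$ for $\|x\|_\infty\le\rho_0$.

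Now let $Q$ be an integer quartic form in $n$ variables. Let $W$ be $n$ plus the sum of the absolute values of its coefficients. Adding weighted copies of the fixed functions, we construct in polynomial time an expression for
$$F(x)=Q(x)+\sum_{i=1}^nx_i^6+R(x),\qquad |R(x)|\le CW\|x\|_\infty^7.$$
On the cube $\|x\|_\infty\le\min\{\rho_0,1/(CW)\}$ we have
$$Q(x)\le F(x)\le Q(x)+2\sum_ix_i^6.$$
By homogeneity, $F$ is negative somewhere on this cube if and only if $Q$ takes a negative value. Negating the form that expresses $F$ gives an instance of $\overline f>\theta$. Lemma 2 completes the proof. ∎

## V. Hard cases based on the generator

We now fix a summand and choose sites and blocks according to the shape of $\psi$. Here $x$ and $y$ again denote actual arguments of $T$. The functions $T(x,c)$ are available by using the interval $[c,c]$.

**The field.** If $T$ is analytic at a rational point, its Taylor coefficients there are algebraic, since they are definable over $\mathbb Q$. We let $K$ be generated by the finitely many numbers used.

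For piecewise rational $T$, these Taylor coefficients are rational. Indeed, $DT=N$ near the point for some rational polynomials $D\ne0$ and $N$. Apply a $\mathbb Q$-linear projection $\mathbb R\to\mathbb Q$ to the coefficients of the series of $T$. The equation is preserved, so the series is unchanged. Thus $K=\mathbb Q$ in all the constructions below when $T$ is piecewise rational.

We also note that, on a piece of finite order, $\psi$ solves a linear differential equation with constant coefficients. It is then an entire function $\sum_\lambda p_\lambda(r)e^{\lambda r}$, with polynomials $p_\lambda$ and complex $\lambda$.

### A piece of order at least three

On this piece, $V=\operatorname{span}\{1,\psi,\psi',\dots\}$ has dimension at least four. If the dimension is finite, then $\psi^2\notin V$. For polynomial $\psi$ this follows by comparing degrees. Otherwise, take an exponent $\lambda$ of $\psi$ of largest modulus. The exponent $2\lambda$ occurs in $\psi^2$ but in no member of $V$. So in all cases $\dim(V+\mathbb R\psi^2)\ge5$.

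Take a closed interval $I$ inside the piece. Choose $\eta>0$ so that $I+[0,\eta]$ stays in the piece and $(0,\eta)$ lies in the first piece. Consider on $I$ the functions
$$1,\qquad\psi(r)^2,\qquad\psi(r+g(c))\quad(c\in\mathbb Q,\ 0<g(c)<\eta).$$
Their span has dimension at least five. Otherwise it would be closed under pointwise limits. It would then contain all small right translates of $\psi$ and all derivatives of $\psi$, hence all of $V+\mathbb R\psi^2$.

In the coordinate $x=\psi(r)$ these functions are $1$, $x^2$ and $T(x,c)$. Choose five independent ones. They are analytic, so their Wronskian is nonzero at some rational $p$ with $g(p)$ inside $I$ and $\psi''(g(p))\ne0$. Choose a rational $q\ne p$ with $0<g(q)<\eta$.

Take the sites $p,q$, and add to the blocks these five functions at $p$ and $T(x,y)$ at $(p,q)$. By the Wronskian condition, there are local forms
$$\pm(x-p)^3+\mathcal O(|x-p|^5),\qquad\pm(x-p)^4+\mathcal O(|x-p|^5).$$
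Moreover, $T_{xy}(p,q)=\psi''(g(p)+g(q))g'(p)g'(q)$ is nonzero once $q$ is close enough to $\beta$, which we assume. This gives local forms with leading terms $\pm(x-p)(y-q)$.

The leading term of any jet in $\mathcal E$ belongs to $\mathcal E_0$. So Lemma 3 applies to $\mathcal E_0$, and Lemma 4 gives hardness.

### A quadratic piece

Suppose that $\psi$ is a polynomial of degree two on some piece. Choose distinct rational sites $p,q$ such that $g(p)$ and $g(p)+g(q)$ lie in this piece and $g(q)$ lies in the first piece. Use the local coordinates
$$u=g(x)-g(p),\qquad v=g(y)-g(q).$$
An analytic change of coordinate at each site acts as a linear bijection on jets and commutes with elimination. Therefore it preserves stability.

For a rational $q'\ne q$ near $q$, the blocks $1,T(x,q),T(x,q')$ span the polynomials in $u$ of degree at most two, by (1). In the same way we obtain those in $v$. The block $T(x,y)$ then supplies $\pm uv$.

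Finally, the block $x^2=\psi(g(p)+u)^2$ has degree four in $u$. Its cubic coefficient is nonzero for all but at most one choice of $p$. Thus Lemma 3 applies to $\overline{\mathcal E}$ in the new coordinates, and Lemma 4 gives hardness.

### An affine first piece

Suppose that the first piece is affine and that neither previous case occurs. For $y$ near $\beta$,
$$T(x,y)=\psi\bigl(g(x)+\kappa(\beta-y)\bigr)$$
with a constant $\kappa>0$. Fixing $x$ shows that $\psi$ is an algebraic function on every piece.

Every piece has order at most two, and an entire algebraic function is a polynomial. So $\psi$ has degree at most two on every piece. Degree two has been excluded, and hence the summand is tame.

### An exponential first piece

If the first piece has order one and is not affine, then
$$\psi(r)=\mu+(\beta-\mu)e^{\lambda r}\tag{4}$$
there, with real $\lambda\neq0$. If (4) holds for all $r\ge0$, then $\mu=\alpha$ and the summand is the rescaled product.

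Otherwise, let $[0,r_1]$ be the largest interval on which (4) holds. Put
$$z=\psi(r_1),\qquad B(x,y)=\mu+\frac{(x-\mu)(y-\mu)}{\beta-\mu}.$$
For $x,y\in(z,\beta)$ we have $T=h(B)$, where $h$ is defined by $h(\mu+(\beta-\mu)e^{\lambda r})=\psi(r)$. The function $h$ is the identity on $[z,\beta]$ and is analytic on some interval $(z-\eta,z)$.

Given sites $p,q\in(z,\beta)$, choose a further rational site $t<\beta$ with $B(p,t),B(q,t)>z$. Near $(p,t)$ and $(q,t)$ we have $T=B$. So the products of displacements at these two pairs are blocks. It remains to secure condition 3 of Lemma 3 for $\overline{\mathcal E}$.

*The function $h$ is not affine on $(z-\eta,z)$:* Then $h(B)$ is nowhere locally a polynomial of degree at most three in the region $z-\eta<B<z$. Indeed, if it is a polynomial, then $h$ is a polynomial of some degree $k\ge2$, and $h(B)$ has degree $2k$. So we can choose a rational point $(p,q)$ in this region at which $T$ has nonzero cubic and quartic parts. Lemmas 3 and 4 give hardness.

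*The function $h$ is affine on $(z-\eta,z)$:* Then $h(w)=z+\kappa(w-z)$ there, and $\kappa\ne1$ by the maximality of $r_1$. Both $B$ and $z+\kappa(B-z)$ agree with $T$ on open sets. Comparing coefficients shows that $\beta,\mu,\kappa,z$ are algebraic, and that they are rational if $T$ is piecewise rational.

Choose a rational $p\in(z,\beta)$ and define $q\in K\cap(z,\beta)$ by $B(p,q)=z$. Put $u=(x-\mu)/(p-\mu)$ and $v=(y-\mu)/(q-\mu)$. Near $(p,q)$,
$$T=z+\tfrac{1+\kappa}2(B-z)+\tfrac{1-\kappa}2|B-z|,\qquad B-z=(z-\mu)(uv-1).$$
Identity (3), with the auxiliary variable at $t$, shows that $\pm uv$ are expressible. Since $\kappa\ne1$ and $z\ne\mu$, so are $\pm|uv-1|$. For $u$ near $1$,
$$\min_v\bigl(2|uv-1|\pm v\bigr)=\pm1/u,$$
because $2|uv-1|\ge|v-1/u|$. Thus $1/u$ is a block at $p$, and it has nonzero cubic and quartic parts. Lemmas 3 and 4 again give hardness.

The four cases show that $\mathrm{MAX}(T)$ is $\exists\mathbb R$-hard over $K$ whenever some summand is neither tame nor exceptional.

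### Exceptional summands

Let $(0,\eta)$ be the first piece of an exceptional summand. Then $T$ is analytic on the connected open set
$$\Delta=\{(x,y)\in(\alpha,\beta)^2\mid g(x)+g(y)<\eta\}.$$
We claim that it agrees with no rational function on an open subset of $\Delta$.

Suppose otherwise. By analytic continuation, $T$ is rational on all of $\Delta$. For $0<s<\eta$ we then have $\psi(r+s)=\Phi_s(\psi(r))$ on $0<r<\eta-s$, where the $\Phi_s$ are nonconstant rational functions of bounded degree. If $ks<\eta$, the $k$th iterate of $\Phi_s$ is $\Phi_{ks}$. Degrees multiply under composition, so $\Phi_s$ is a Möbius transformation for all small $s$.

The Schwarzian derivative of $\psi$ is therefore invariant under small translations, hence constant. So $\psi$ is a Möbius transform of $r$ or of $e^{\lambda r}$ for some complex $\lambda\ne0$. Being entire, $\psi$ must be affine in $r$, $e^{\lambda r}$ or $e^{-\lambda r}$. Its order is then one, a contradiction.

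It follows that a piecewise rational t-norm has no exceptional summand. This completes the proof of Proposition 1.

It also follows that $T$ has nonzero cubic and quartic parts at some rational point $(p,q)\in\Delta$ with $p\ne q$. In $\mathrm{MAX}(T,\Pi)$ the product is a block at this point, so Lemmas 3 and 4 apply to $\overline{\mathcal E}$. This completes the proof of Proposition 2. ∎

## VI. Commonly used t-norms

With rational parameters, the standard families behave as follows.

- The minimum, product and Łukasiewicz t-norms are tame. So are the Dubois–Prade and Mayor–Torrens t-norms. For these, $\mathrm{MAX}(T)$ is NP-complete.
- The Hamacher t-norms
$$T(x,y)=\frac{xy}{\gamma+(1-\gamma)(x+y-xy)},\qquad\gamma\ge0,$$
give $\exists\mathbb R$-complete problems for all $\gamma\ne1$. The Hamacher product is the case $\gamma=0$.
- The Sugeno–Weber t-norms
$$T(x,y)=\max\Bigl\{0,\frac{x+y-1+\lambda xy}{1+\lambda}\Bigr\},\qquad\lambda>-1,$$
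give $\exists\mathbb R$-complete problems for all $\lambda\ne0$, although they consist of just two pieces of degree at most two.
- The Yager ($p>0$, $p\ne1$), Dombi ($p>0$) and Schweizer–Sklar ($p\ne0,1$) t-norms make $\mathrm{MAX}(T)$ $\exists\mathbb R$-complete over a suitable number field. On the first piece, $\psi$ is $1-r^{1/p}$, $1/(1+r^{1/p})$ and $(1-pr)^{1/p}$, respectively. These functions are algebraic, so the summands are not exceptional.

The quadratic forms in [1] are assumed to have a positive semidefinite matrix. For the Hamacher family, such a restriction does not help.

**Corollary (to the proof).** *For a Hamacher t-norm with rational $\gamma\ne1$, the problem $\mathrm{MAX}(T)$ remains $\exists\mathbb R$-complete when $(a_{ij})$ is symmetric and positive definite.*

*Proof:* Here $\psi(r)=\gamma/(e^r+\gamma-1)$, or $\psi(r)=1/(1+r)$ if $\gamma=0$. This function is not entire, so the first case of Section V applies. Its blocks involve no auxiliary variables other than constants.

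For $0<c<1$, the function $T(x,c)$ is a constant plus a nonzero multiple of $1/(x-\pi_c)$, where
$$\pi_c=1-\frac1{(1-\gamma)(1-c)}.$$
These poles are distinct. By the Vandermonde determinant, seven such fractions span all Taylor polynomials of degree six at any site $p$. So there is a rational combination
$$N_p(x)=x^2+\text{const}+\sum_cw_cT(x,c)=\mathcal O(|x-p|^7).$$

In each local form of Lemma 4, subtract a large multiple of $N_p$ for every variable, before choosing the boxes and the constants $C,\rho_0$. No jet changes. After negation and symmetrization, the submatrix on the nonconstant variables is positive definite.

Now add large multiples of the squares of the constant variables. This only shifts the threshold, and it makes the whole matrix of each gadget positive definite. The final instance is a positive combination of gadgets covering all its variables, so its matrix is positive definite too. ∎

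**A problem.** Can the product be omitted from part 2 of Proposition 2? Our results leave this open only for some t-norms whose non-tame summands are all exceptional. We also do not know whether rational data always suffice when $T$ is not piecewise rational.
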